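# 多分岐の決定木型ブースティングによる誤差ゼロの達成

Claude

*Autonomous unpublished manuscript*

**概要**

有限個の値をとる属性の直積空間を考える．各枝が属性ごとの条件の連言で表される K 分岐関数の集合が，空間上のすべての分布に対して弱仮説を含むと仮定する．このとき，目標関数を誤差なく計算する決定木で，そのランクが属性の個数にも属性値の個数にも依存しないものが存在することを示す．また，分岐数 K への対数的な依存は避けられないことを示す．

# Boosting to zero error with multi-way branching

**Abstract**

Boosting theorems for decision trees give an error that decreases as the tree grows. We show that on a product of finite attribute domains the error can be made zero at bounded rank, that is, at bounded multi-way depth. Assume that for every distribution on the whole space there is a weak hypothesis of advantage $\gamma$ with at most $K$ branches, each a conjunction of single-attribute conditions. Then the target has an exact tree of rank $O(\gamma^{-3}\log^3K)$, whatever the number of attributes and values. If the weak hypotheses are trees of rank $d$, the bound is $O(\gamma^{-3}d\log^2K)$, and it is $O(\gamma^{-2}d\log K)$ for the Shannon entropy and the Gini index. For a suitable constant $\gamma$, the last bound is optimal up to a factor polylogarithmic in $d$. The lower bound disproves the conjecture of Cornelissen, Mande and Patro that rank and randomized rank are polynomially related for total Boolean functions.

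## 1 Introduction

Top-down decision tree learning is a form of boosting. Kearns and Mansour [11] proved this for binary branching. Mansour and McAllester [14] extended it to multi-way branching by charging $\lceil\log K\rceil$ for a $K$-way branch, and Hatano [9] simplified their analysis with a game on the weights of leaves. These theorems give training error $s^{-\gamma}$ with $s$ leaves.

The assumption in [9] provides a weak hypothesis for *every* distribution, while the conclusion is an approximation for *one* distribution. We ask whether the assumption yields a single simple tree that is correct everywhere. We study this for instances described by many-valued attributes, where multi-way branching arises in practice.

The number of leaves cannot be the measure of simplicity here. The equality of two $q$-valued attributes is decided with small error by a random tree with 16 leaves, but an exact tree needs $q$ leaves. We use the *rank* of Ehrenfeucht and Haussler [7]. It is the depth of the tree when a list "if …, else if …, else if …" counts as one multi-way node. It also determines the running time of their learning algorithm.

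Suppose that the weak hypotheses have advantage $\gamma$ and are trees of rank at most $d$ with at most $K$ leaves. Their nodes may test any subset of the values of one attribute, as in CART. We prove the following.

1. For every pseudo-entropy function, the target has an exact tree of rank $O(\gamma^{-3}d\log^2K)$. For the Shannon entropy and the Gini index, the rank is $O(\gamma^{-2}d\log K)$. Neither bound depends on the number of attributes or values. With $\log K$ in place of $d$, both hold for arbitrary partitions into $K$ boxes (Theorem 5.3).
2. Rank $\Omega(\log K)$ can be necessary for Boolean attributes, $d=10$ and $\gamma=1/32$, under every pseudo-entropy function (Theorem 6.1). For $\gamma=1/2$ and infinitely many $d$, rank $d\log K/\log^{O(1)}d$ can be necessary (Theorem 6.4).

So for the two standard criteria, $\log K$ is the exact order of the dependence on the number of branches. For general pseudo-entropy functions we do not close the gap between $\log K$ and $\log^2K$.

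The closest earlier work concerns derandomization for total Boolean functions. Nisan [16] showed that deterministic and randomized depth are polynomially related. Cornelissen, Mande and Patro [5] conjectured the same for rank. Chattopadhyay, Dahiya, Mande, Radhakrishnan and Sanyal [4] proved the conjecture up to a polylogarithmic factor in the number $n$ of variables. They also showed that randomized size $R$ implies deterministic size $2^{O(\log^4R\cdot\mathrm{polylog}\,n)}$. Our lower bound shows that the conjecture itself is false: randomized rank can be constant while rank is $\Omega(\log n)$.

Those upper bounds do not transfer to subset tests by the usual encodings. With a binary code, a subset test becomes a subtree whose branches cannot be merged. With one variable for each value, the target is no longer total. Our proof works with the attributes directly, and it derandomizes the size of trees with subset tests on $q$-valued attributes at a cost quasi-polynomial in $R$ and $q$ (Corollary 5.7).

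The proof has two main ingredients: an inequality for pairs of instances (Lemma 5.4), and a product distribution obtained as an equilibrium among the attributes (Lemma 5.6). We borrow the use of minimal blocks and random hitting sets from [16, 15], and multiplicative weights on partial predictors from [8]. Our separation condition is close to sabotage complexity [2], and the sum in Lemma 5.4 is modeled on expectational certificate complexity [10].

## 2 Preliminaries

The instance space is $X=V_1\times\dots\times V_n$, where each $V_i$ is a finite set. The target $f:X\to\{0,1\}$ is defined on all of $X$ and is not constant. We identify a sample with a subset $S\subseteq X$ labeled by $f$. We write $x^{i\to b}$ for $x$ with its $i$th value replaced by $b$, and $\log$ for $\log_2$.

A *box* is a set $Q=Q_1\times\dots\times Q_n$ with $Q_i\subseteq V_i$. A *literal* is a pair $(i,b)$ with $b\in V_i$, standing for the test "$x_i=b$". The box $Q$ *excludes* $(i,b)$ if $b\notin Q_i$.

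**Definition 2.1.** A function $h$ on $X$ is a *box function* if each of its nonempty preimages is a box. These boxes are the *branches* of $h$. We denote the branch containing $x$ by $Q_h(x)$, and we identify functions that have the same branches.

An *attribute tree* is a binary tree whose nodes test "$x_i\in A$" for some $A\subseteq V_i$. The map sending an instance to its leaf is a box function. So are the multi-way splits of a nominal attribute into values and of a numerical attribute into intervals.

**Definition 2.2.** A binary tree has *rank* at most $d$ if one outgoing edge of each internal node can be *marked* so that every path has at most $d$ marked edges. We denote by $\mathrm{rank}(f)$ the least rank of an attribute tree computing $f$.

If the two subtrees have ranks $r_0$ and $r_1$, this gives $\max(r_0,r_1)$ when $r_0\ne r_1$, and $r_0+1$ otherwise. That is the original definition in [7]; see also [5]. Contracting each chain of internal nodes joined by unmarked edges gives a multi-way tree whose depth is the rank.

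We take the weak hypothesis assumption from [9], writing $G$ as a function of one variable.

**Definition 2.3.** A *pseudo-entropy function* is a concave function $G:[0,1]\to[0,1]$ with $G(0)=G(1)=0$ and $G(t)\ge\min(t,1-t)$. For a distribution $D$ on $X$, put

$$H^G_D(f)=G\big(\Pr_D[f=1]\big),\qquad H^G_D(f|h)=\sum_z\Pr_D[h=z]\,G\big(\Pr_D[f=1\mid h=z]\big).$$

A set $H$ is a *$\gamma$-weak-hypothesis-set* for $f$ $(0<\gamma\le1)$ if for every distribution $D$ on $X$ some $h\in H$ satisfies $H^G_D(f|h)\le(1-\gamma)H^G_D(f)$.

Examples of $G$ are the Shannon entropy, the Gini index $4t(1-t)$, and $2\sqrt{t(1-t)}$.

From now on, $H$ is a set of box functions with at most $K\ge2$ branches each. It is finite because $X$ is. We put

$$\kappa=\begin{cases}\min(2d,\ln K)&\text{if all members of }H\text{ are attribute trees of rank at most }d,\\ \ln K&\text{in general.}\end{cases}$$

## 3 Distributions over weak hypotheses

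We first turn the assumption into a statement about one distribution over $H$.

**Definition 3.1.** Let $\lambda$ be a distribution over $H$.

1. $\lambda$ is *$\gamma$-separating* if $\Pr_{h\sim\lambda}[h(x)\neq h(y)]\ge\gamma$ for all $x,y\in X$ with $f(x)\ne f(y)$.
2. $\lambda$ is *$\gamma$-certifying* if $\Pr_{h\sim\lambda}[f\text{ is constant on }Q_h(x)]\ge\gamma$ for all $x\in X$.

A $\gamma$-certifying distribution is $\gamma$-separating.

**Proposition 3.2.**

1. *If $H$ is a $\gamma$-weak-hypothesis-set for some $G$, there is a $\gamma$-separating distribution over $H$.*
2. *If this $G$ is the Shannon entropy or the Gini index, there is a $(\gamma/2)$-certifying distribution over $H$.*
3. *If there is a $\gamma$-certifying distribution over $H$, then $H$ is a $\gamma$-weak-hypothesis-set for every $G$.*

*Proof.* 1. Take any distribution over pairs $(x,y)\in f^{-1}(0)\times f^{-1}(1)$. Let $\mu_0,\mu_1$ be its marginals and let $D=(\mu_0+\mu_1)/2$. Concavity gives $G(t)\ge2\min(t,1-t)G(1/2)$. Summing over the branches $Q$ of any $h$,

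$$H^G_D(f|h)\ge G(1/2)\sum_Q\min(\mu_0(Q),\mu_1(Q))\ge G(1/2)\Pr[h(x)=h(y)].$$

Since $H_D^G(f)=G(1/2)$, some $h\in H$ has $\Pr[h(x)\neq h(y)]\ge\gamma$. The minimax theorem gives $\lambda$.

2. Let $\mu$ be any distribution on $f^{-1}(1)$, let $\mu_0$ be uniform on $f^{-1}(0)$, and let $D_t=t\mu+(1-t)\mu_0$. As $t\to0$ we have $G(t)\sim t\log(1/t)$ or $G(t)\sim4t$. Hence a branch $Q$ with $\mu_0(Q)>0$ contributes $(\mu(Q)+o(1))G(t)$ to $H^G_{D_t}(f|h)$. The other branches lie inside $f^{-1}(1)$ and contribute nothing.

Since $H$ is finite, a single $h$ is a weak hypothesis for arbitrarily small $t$. Its branches inside $f^{-1}(1)$ therefore have total $\mu$-measure at least $\gamma$. By the minimax theorem, some distribution over $H$ satisfies the $\gamma$-certifying condition on $f^{-1}(1)$. The same holds for $f^{-1}(0)$, and we average the two distributions.

3. The function $g(a,b)=(a+b)G(b/(a+b))$, with $g(0,0)=0$, is concave, homogeneous and nonnegative. So it is superadditive and nondecreasing. Let $a,b$ be the $D$-measures of the two classes. Let $a_h,b_h$ be their parts in those branches of $h$ on which $f$ is not constant. Then

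$$\mathbb E_hH^G_D(f|h)\le\mathbb E_h\,g(a_h,b_h)\le g(\mathbb E_ha_h,\mathbb E_hb_h)\le(1-\gamma)g(a,b)=(1-\gamma)H_D^G(f).\qquad\square$$

Given $\lambda$, we define the *exclusion probability*

$$e_x(i,b)=\Pr_{h\sim\lambda}[Q_h(x)\text{ excludes }(i,b)]=\Pr_{h\sim\lambda}[h(x^{i\to b})\ne h(x)].$$

If $h(x)\neq h(y)$, then $Q_h(x)$ excludes $(i,y_i)$ for some $i$. Thus a $\gamma$-separating $\lambda$ satisfies

$$\sum_i e_x(i,y_i)\ge\gamma\qquad\text{whenever }f(x)\neq f(y).\tag{1}$$

## 4 Algorithm

We now describe the algorithm **LIST-TOPDOWN**$_\lambda$. It is given a distribution $\lambda$ over $H$ and a sample $S$. The case $S=X$ is allowed.

Each leaf $\ell$ has a box $C_\ell$, the set of instances that reach it. It also has a *weight* $W_\ell(h,Q)\ge0$ for every $h$ in the support of $\lambda$ and every branch $Q$ of $h$. The *total weight* of $W$ is

$$\Phi(W)=\mathbb E_{h\sim\lambda}\sum_{Q}W(h,Q).$$

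A literal $(i,b)$ is *admissible* for a box $C$ if $b\in C_i$ and $|C_i|\ge2$. For a distribution $\pi$ over literals, let $\pi[Q]$ be the probability that $Q$ excludes a literal drawn from $\pi$. We define

$$\mathrm{score}_\pi(x)=\mathbb E_{h\sim\lambda}\,\pi[Q_h(x)]=\sum_{i,b}\pi(i,b)\,e_x(i,b),$$

$$W^{\pi,i,b}(h,Q)=\begin{cases}(1+\pi[Q])\,W(h,Q)&\text{if }b\in Q_i,\\0&\text{otherwise.}\end{cases}$$

The algorithm is shown in Figure 1.

```
LIST-TOPDOWN_λ(S)
begin
  T ← the single-leaf tree, with box X and all weights 1;
  While some leaf ℓ has both labels in S ∩ C_ℓ do
    (c, π) ← a label, and a distribution over the literals
             admissible for C_ℓ, that maximize
             min { score_π(x) : x ∈ S ∩ C_ℓ, f(x) = c };
    (i, b) ← a literal in the support of π
             that minimizes Φ(W_ℓ^{π,i,b});
    Expand ℓ with the test "x_i = b", and mark the yes edge;
    Give the yes child the weights W_ℓ^{π,i,b};
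    Give the no child the weights W_ℓ;
  end-while
  Label each leaf consistently with S, and output T;
end.
```

Figure 1: Algorithm **LIST-TOPDOWN**$_\lambda$

We call $c$ the *color* of the expanded node. Both children have smaller boxes than their parent, so the algorithm halts, and its training error is zero. The pair $(c,\pi)$ is found by two linear programs. The tree has at most $|S|\sum_i|V_i|$ internal nodes. Hence the running time is polynomial in $|S|$, $\sum_i|V_i|$ and the length of an explicit description of $\lambda$.

We remark that $\lambda$ is an input. Proposition 3.2 shows that a suitable $\lambda$ exists, but we do not claim that it can be found from the sample. Also, the output tests literals rather than members of $H$. Section 6 shows that this is necessary.

## 5 Analysis

The weights have the following properties.

**Fact 5.1.** *Suppose that the maximum in Figure 1 is at least $\delta>0$ in every iteration. Then:*

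1. *$\Phi(W_\ell)\le K$ at every node $\ell$.*
2. *The output has rank at most $1+(2\log K)/\delta$.*

*Proof.* At the root $\Phi\le K$. A branch $Q$ does not exclude a literal drawn from $\pi$ with probability $1-\pi[Q]$. Hence

$$\mathbb E_{(i,b)\sim\pi}\,\Phi(W^{\pi,i,b})=\mathbb E_h\sum_Q(1-\pi[Q]^2)\,W(h,Q)\le\Phi(W).$$

This proves part 1.

Let $\ell$ be an internal node of the output. Let $k_c$ be the number of marked edges above $\ell$ that leave a node of color $c$. There is $x\in S\cap C_\ell$ with $f(x)=c$. On the path to $\ell$, the weight of $(h,Q_h(x))$ never decreases, because $x$ satisfies every literal answered by yes. Since $\log(1+t)\ge t$ on $[0,1]$, each of the $k_c$ edges increases $\mathbb E_h\log W(h,Q_h(x))$ by at least $\mathrm{score}_\pi(x)\ge\delta$. By Jensen's inequality,

$$k_c\,\delta\le\mathbb E_h\log W_\ell(h,Q_h(x))\le\log\Phi(W_\ell)\le\log K.$$

This holds for both colors. A path to a leaf has at most one further marked edge. $\square$

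It remains to solve the following problem, in which no weights appear.

**Literal Distribution Problem**

- The player is given a box $C$ on which $f$ is not constant.
- The player chooses a label $c$ and a distribution $\pi$ over the literals admissible for $C$.
- The payoff is the minimum of $\mathrm{score}_\pi(y)$ over all $y\in C$ with $f(y)=c$.

The uniform $\pi$ gives a payoff that deteriorates with the number of literals. We show that the player can avoid this.

**Lemma 5.2.** *If $\lambda$ is $\gamma$-separating, the player can obtain payoff at least $\gamma^3/(16\kappa\ln(eK))$. If $\lambda$ is $\gamma$-certifying, the player can obtain at least $\gamma^2/(4\kappa)$.*

This lemma gives our main result.

**Theorem 5.3.** *Let $H$ be a set of box functions on $X$ with at most $K$ branches each. For every sample $S$,* **LIST-TOPDOWN**$_\lambda(S)$ *outputs a tree with zero training error and rank at most*

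$$1+\frac{32\,\kappa\,\ln(eK)\log K}{\gamma^3}\quad\text{if }\lambda\text{ is }\gamma\text{-separating},\qquad 1+\frac{8\,\kappa\log K}{\gamma^2}\quad\text{if }\lambda\text{ is }\gamma\text{-certifying}.$$

*Consequently, if $H$ is a $\gamma$-weak-hypothesis-set for $f$, then*

$$\mathrm{rank}(f)=O(\gamma^{-3}\kappa\log^2K).$$

*If moreover $G$ is the Shannon entropy or the Gini index, then*

$$\mathrm{rank}(f)=O(\gamma^{-2}\kappa\log K).$$

*Proof.* A minimum over $S\cap C$ is at least the minimum over $C$. So Lemma 5.2 and Fact 5.1 give the first statement. For the others, take $S=X$ and use Proposition 3.2. $\square$

### 5.1 Analysis of the literal distribution problem

For two instances we define

$$\chi(x,y)=\sum_i e_x(i,y_i)\,e_y(i,x_i).$$

Inequality (1) says that each of the two factors has a large sum. Our first lemma says that the two factors must also overlap. Here we use that $f$ is defined on all mixtures of $x$ and $y$.

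**Lemma 5.4.** *Let $f(x)\ne f(y)$. If $\lambda$ is $\gamma$-separating, then $\chi(x,y)\ge\gamma^3/(4\ln(eK))$. If $\lambda$ is $\gamma$-certifying, then $\chi(x,y)\ge\gamma^2$.*

*Proof.* Put $\theta_i=e_x(i,y_i)$. For a set $I$ of attributes, let $y^I$ agree with $x$ on $I$ and with $y$ elsewhere. By (1),

$$f(y^I)\ne f(y)\quad\Longrightarrow\quad\sum_{i\in I}e_y(i,x_i)\ge\gamma.\tag{2}$$

Suppose that $\lambda$ is $\gamma$-certifying. Draw $h\sim\lambda$ and let $I=\{i:y_i\notin Q_h(x)_i\}$. Then $\Pr[i\in I]=\theta_i$, so the sum in (2) has expectation $\chi(x,y)$. Also $y^I\in Q_h(x)$, so $f(y^I)=f(x)$ with probability at least $\gamma$. Hence $\chi(x,y)\ge\gamma^2$.

Now suppose only that $\lambda$ is $\gamma$-separating. Let $\Lambda=2\ln(eK)/\gamma^2$. Put each $i$ into $I$ independently with probability $1-e^{-\Lambda\theta_i}\le\Lambda\theta_i$. By (2) and Markov's inequality,

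$$\Pr_I[f(y^I)\ne f(y)]\le\Lambda\,\chi(x,y)/\gamma.\tag{3}$$

We show that the left side is at least $1/2$. For a box $Q$, put $N(Q)=\{i:x_i\notin Q_i\}$ and $\theta(Q)=\sum_{i\in N(Q)}\theta_i$. Define

$$Z_h(I)=\max\{\theta(Q):\ Q\text{ is a branch of }h,\ N(Q)\cap I=\emptyset\}.$$

The set is nonempty because $N(Q_h(x))=\emptyset$. For a fixed branch $Q$, we have $N(Q)\cap I=\emptyset$ with probability $e^{-\Lambda\theta(Q)}$. Therefore, for every $h$,

$$\mathbb E_IZ_h(I)\le\int_0^\infty\min(1,Ke^{-\Lambda t})\,dt=\frac{\ln(eK)}{\Lambda}=\frac{\gamma^2}2.\tag{4}$$

Consider any $I$ with $f(y^I)=f(y)$. Take a maximal $J\supseteq I$ with $f(y^J)=f(y)$, and let $z=y^J$. For $i\notin J$, maximality gives $f(z^{i\to x_i})\ne f(z)$, and hence $e_z(i,x_i)\ge\gamma$. Inequality (1) for $x$ and $z$ gives $\sum_{i\notin J}\theta_i\ge\gamma$. Since $z$ agrees with $x$ on $I$, we have $N(Q_h(z))\cap I=\emptyset$ for every $h$. Thus

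$$\mathbb E_hZ_h(I)\ge\mathbb E_h\,\theta(Q_h(z))=\sum_i\theta_i\,e_z(i,x_i)\ge\gamma^2.$$

By (4), such sets $I$ have probability at most $1/2$. Then (3) gives $\chi(x,y)\ge\gamma/(2\Lambda)$, as claimed. $\square$

Next we bound the total exclusion probability under a product distribution.

**Lemma 5.5.** *For every product distribution $p=p_1\times\dots\times p_n$ on $X$,*

$$\sum_i\mathbb E_{u\sim p}\,\mathbb E_{b\sim p_i}\,e_u(i,b)\le\kappa.$$

*Proof.* Put $L(Q)=\sum_i(1-p_i(Q_i))$. The left side is $\mathbb E_h\mathbb E_uL(Q_h(u))$, so we may fix $h$. We have $L(Q)\le\ln(1/p(Q))$. Hence $\mathbb E_uL(Q_h(u))$ is at most the entropy of $h(u)$ in nats, which is at most $\ln K$.

Now let $h$ be an attribute tree with at most $d$ marked edges on each path. We follow $L$ along the path of $u$. At the root $L=0$. Suppose that $u$, having reached a node, takes the marked edge with conditional probability $\tau$. The test involves only one attribute. So the marked edge increases $L$ by at most $1-\tau$, and the other edge increases it by at most $\tau$. The expected increase is at most $2\tau(1-\tau)\le2\tau$. Thus $\mathbb E_uL(Q_h(u))$ is at most twice the expected number of marked edges on the path, which is at most $2d$. $\square$

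Lemma 5.5 controls a typical value $b$, but an attribute may have many rare values with a large effect. We therefore look for a distribution under which typical values have the largest effect. For a product distribution $p$, define

$$D_i(a,b)=\Pr_{u\sim p,\ h\sim\lambda}\big[h(u^{i\to a})\ne h(u^{i\to b})\big].$$

**Lemma 5.6.** *For every nonempty box $C$ there is a product distribution $p$ on $C$ such that the numbers $\Delta_i=\max_{a,b\in C_i}D_i(a,b)$ satisfy $\sum_i\Delta_i\le2\kappa$.*

*Proof.* For $b\in C_i$, put $g_i(b;p)=\mathbb E_{u\sim p}\,e_u(i,b)$. This is continuous in $(p_1,\dots,p_n)$. Associate with $(p_1,\dots,p_n)$ the set of all $(p'_1,\dots,p'_n)$ in which each $p_i'$ is supported on the maximizers of $g_i(\cdot\,;p)$ in $C_i$. This correspondence on a product of simplices has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $p$. At this point, Lemma 5.5 gives

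$$\sum_i\max_{b\in C_i}g_i(b;p)=\sum_i\mathbb E_{b\sim p_i}\,g_i(b;p)\le\kappa.$$

If $h(u^{i\to a})\neq h(u^{i\to b})$, then one of the two differs from $h(u)$. Hence $D_i(a,b)\le g_i(a;p)+g_i(b;p)$, and the lemma follows. $\square$

**Proof for Lemma 5.2**

Let $\beta$ be the lower bound on $\chi$ from Lemma 5.4. Take $p$ and $\Delta_i$ from Lemma 5.6. Choose the label $c$ so that $\Pr_{u\sim p}[f(u)\ne c]\ge1/2$.

Let $y\in C$ with $f(y)=c$. Because $p$ is a product distribution, $\mathbb E[e_u(i,y_i)\mid u_i=a]=D_i(a,y_i)$. Therefore

$$\frac\beta2\le\mathbb E_{u\sim p}\,\chi(u,y)=\sum_{i,a}p_i(a)\,D_i(a,y_i)\,e_y(i,a)\le\sum_{i,a}\Delta_i\,p_i(a)\,e_y(i,a).$$

In particular $\sum_j\Delta_j>0$. Put

$$\pi(i,a)=\frac{\Delta_i\,p_i(a)}{\sum_j\Delta_j}.$$

This distribution does not depend on $y$. It is supported on admissible literals, since $\Delta_i=0$ when $|C_i|=1$. Finally, $\sum_j\Delta_j\le2\kappa$ gives $\mathrm{score}_\pi(y)\ge\beta/(4\kappa)$. $\square$

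### 5.2 Consequences

A *randomized tree* for $f$ is a distribution over labeled attribute trees that errs with probability at most $1/3$ on each $x\in X$. Its size and rank are the largest number of leaves and the largest rank in its support. On two instances with different labels, both answers are correct with probability at least $1/3$. So a randomized tree is $(1/3)$-separating.

**Corollary 5.7.** *Let $|V_i|\le q$ for all $i$. If $f$ has a randomized tree of size $R$, then $f$ has an attribute tree with $2^{O(\log^3R\cdot\log(qR))}$ leaves.*

*Proof.* If $f$ depends on attribute $i$, some two instances with different labels differ only there. Then the random tree contains a test of $i$ with probability at least $1/3$. So $f$ depends on at most $3R$ attributes, and we fix the others arbitrarily. At most $3qR$ admissible literals remain.

Apply Theorem 5.3 to this subspace. Every path of the output has at most $k=O(\log^3R)$ yes edges. No literal is tested twice on a path, so a leaf is determined by the set of literals answered by yes. There are at most $(3qR+1)^k$ such sets. $\square$

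Some dependence on $q$ is necessary. For the equality of two attributes, comparing two random hash bits gives a randomized tree of size 16. An exact tree needs a separate leaf for each of the $q$ diagonal points.

**Corollary 5.8.** *If $f:\{0,1\}^n\to\{0,1\}$ has a randomized tree of rank $r$, then $\mathrm{rank}(f)=O(r^3\log^2(n+1))$. If it has a $(1/2)$-certifying distribution over trees of rank $r$, then $\mathrm{rank}(f)=O(r^2\log(n+1))$.*

*Proof.* A Boolean tree of rank $r$ has at most $(n+1)^r$ nonempty leaves [7]. Apply Theorem 5.3 with $\kappa\le2r$. $\square$

Theorem 5.3 also helps a learner who knows neither $H$ nor $\lambda$. If $m$ examples with $t\ge2$ Boolean features have a consistent tree of rank $k$, the algorithm of [7] finds such a tree in time $m\,t^{O(k)}$. Taking the literals as features, we obtain zero training error in time $m(nq)^{O(k)}$, where $k$ is the bound in Theorem 5.3.

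It is essential that separation holds on the whole product space. Consider the Boolean strings with at most $n/3$ or at least $2n/3$ ones, labeled by majority. A random attribute separates any two of them with different labels with probability at least $1/3$. But every path of an exact tree reads $\Omega(n)$ attributes, so its rank is $\Omega(n)$.

## 6 Lower bound

We show that the factor $\log K$ cannot be removed.

**Theorem 6.1.** *For all large $M$ there is a total Boolean function $f$ of $n=2^{\Theta(M)}$ variables with the following properties.*

1. *There is a $(1/32)$-certifying distribution over trees of rank at most $10$ with at most $K=256(n+1)^2$ leaves. So these trees form a $(1/32)$-weak-hypothesis-set for every $G$.*
2. *$\mathrm{rank}(f)=\Omega(M)=\Omega(\log K)$.*

**Corollary 6.2.** *There are total Boolean functions of $n$ variables, for arbitrarily large $n$, with randomized rank at most $350$ and rank $\Omega(\log n)$. Thus rank is not bounded by any function of randomized rank.*

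*Proof.* Run 35 independent trees from Theorem 6.1 one after another. If one reaches a leaf on which $f$ is constant, output that constant. Otherwise output 0. The error probability is at most $(31/32)^{35}<1/3$. $\square$

The construction hides many copies of a pointer behind a search problem that is easy only for randomized trees. Such search problems are due to Lovász, Naor, Newman and Wigderson [13]. Redundant pointers appear in [1, 12]. We include a proof of the search lemma, by the expansion argument of Ben-Sasson and Wigderson [3].

**Lemma 6.3.** *For large $M$, put $s=\lfloor2^{-36}M\rfloor$. There are conjunctions $A_1,\dots,A_{128M}$ over $w\in\{0,1\}^M$, each on at most four variables, with the following properties.*

1. *Every $w$ satisfies at least $4M$ of them.*
2. *An adversary can answer any $s/2$ or fewer adaptive queries to the bits of $w$ so that the answers force no $A_j$ to be true.*

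*Proof.* Each $A_j$ has four positions. Choose the variable and the sign at every position uniformly and independently. A fixed $w$ satisfies each $A_j$ with probability $1/16$. By the Chernoff bound, part 1 fails with probability at most $2^Me^{-M}<1/2$.

Consider $t\le s$ conjunctions. Call one of their $4t$ positions a *repeat* if its variable occurs at an earlier one. There are more than $3t/2$ repeats with probability at most $2^{4t}(4t/M)^{3t/2}$. The sum over all such sets of conjunctions is at most

$$\sum_{t=1}^s\Big(\frac{128eM}t\Big)^t2^{4t}\Big(\frac{4t}M\Big)^{3t/2}=\sum_{t=1}^s\Big(2^{14}e\sqrt{t/M}\Big)^t<\frac13.$$

So we can fix conjunctions that satisfy part 1 and have the following property. Among any $t\le s$ of them, at least $4t-2\cdot(3t/2)=t$ variables occur exactly once.

For a partial assignment $\rho$, let $\mu(\rho)\ge1$ be the least size of a set $J$ such that every extension of $\rho$ satisfies some $A_j$ with $j\in J$. In a smallest $J$, every variable that occurs exactly once is assigned by $\rho$. Indeed, suppose that such a variable occurs in $A_j$ and is free. By minimality, some extension falsifies all the other members of $J$, and we can reset this variable to falsify $A_j$ as well.

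Hence, if $\mu(\rho)\le s$, then $\rho$ assigns at least $\mu(\rho)$ variables. In particular $\mu(\emptyset)>s$.

The value $\mu(\rho)$ is at most the sum of its values after the two possible answers to a query. The adversary chooses the answer with the larger value, so $\mu$ drops by a factor of at most two. When $\mu$ first becomes at most $s$, it exceeds $s/2$, so more than $s/2$ variables have been assigned. Until then $\mu>s\ge1$, and no $A_j$ is forced to be true. $\square$

**Proof for Theorem 6.1**

The attributes are a string $v\in\{0,1\}^{2M}$ and blocks $z_1,\dots,z_{128M}$. The block $z_j$ has one bit $z_{j,a}$ for each $a\in\{0,1\}^{2M}$. Put $w_t=v_{2t-1}\oplus v_{2t}$, and call $j$ *active* if $w$ satisfies $A_j$. We define

$$f(v,z)=1\iff\text{for every active }j,\text{ the block }z_j\text{ has a single 1, at position }v.$$

For each $a$, the positive instances with $v=a$ form a subcube $B_a$.

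*Weak hypotheses.* The tree $h_j$ works as follows.

1. Read the at most eight bits of $v$ that decide whether $j$ is active. Stop if it is not.
2. Scan $z_j$ for its first 1. Stop if there is none.
3. If the first 1 is at position $a$, check the conditions defining $B_a$ one by one, and stop at the first violation.

Steps 2 and 3 are lists. So $h_j$ has rank at most $8+1+1$ and at most $256(n+1)^2$ leaves.

Suppose that $j$ is active. If $z_j$ has no 1, then $f=0$. If $z_{j,a}=1$, then $f=1$ exactly when the instance is in $B_a$. In each case $f$ is constant on the leaf that is reached. By Lemma 6.3, the uniform distribution over the $h_j$ is $(1/32)$-certifying. Proposition 3.2 then gives the statement for every $G$.

*Rank.* Take any tree computing $f$, without trivial tests, and any marking. We walk down from the root, fixing attributes as we go. To *settle* $w_t$ means to ask the adversary of Lemma 6.3 for its value, and to complete $v_{2t-1},v_{2t}$ accordingly.

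If the tested attribute is already fixed, we follow its value. Otherwise we give it the value that takes the marked edge, and then do the following.

- If it is $v_{2t-1}$ or $v_{2t}$, we settle $w_t$ by means of the other bit.
- If it belongs to $z_j$, we settle all unsettled variables of $A_j$.

Each such step uses one marked edge and at most four queries. After it, each pair $v_{2t-1},v_{2t}$ is either settled or entirely free.

We claim that as long as at most $s/2$ queries have been made, the fixed attributes can be completed to either value of $f$. Complete $v$ arbitrarily. If some bit of $z_j$ is fixed, then all variables of $A_j$ are settled, so $j$ is not active. Thus all active blocks are entirely free, and there is at least one. Giving each of them a single 1 at position $v$ makes $f=1$. Filling them with zeros makes $f=0$.

Therefore the walk reaches a leaf only after more than $s/2$ queries. It has then used more than $s/8=\Omega(M)$ marked edges. $\square$

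We next show that the factor $d$ is also needed. We use a theorem of Ambainis et al. [1]. For infinitely many $r$ there is a total Boolean function $g$ with a zero-error randomized algorithm that makes at most $r$ queries in expectation on every input, while the least depth of a deterministic tree is $D(g)\ge r^2/\log^{O(1)}r$.

**Theorem 6.4.** *For infinitely many $d$, and for each of them arbitrarily large $K$, there is a total Boolean function $F$ with the following properties. The trees of rank at most $d$ with at most $K$ leaves form a $(1/2)$-weak-hypothesis-set for $F$ for every $G$, and*

$$\mathrm{rank}(F)\ge\frac{d\log K}{\log^{O(1)}d}.$$

*Proof.* Let $F$ be $g$ applied to disjoint copies of the function $f$ of Theorem 6.1. Let $K_0=2^{\Theta(M)}$ be the bound on the number of leaves in that theorem.

Run the zero-error algorithm for $g$. Answer each query by drawing trees $h_j$ for the relevant copy until one determines its value. The expected number of draws is at most $32r$, and we stop after $64r$ draws. By Markov's inequality this gives a $(1/2)$-certifying distribution, with $d=640r$ and $K=K_0^{64r}$. Proposition 3.2 gives the first statement.

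For the rank we use a composition argument, as in [6]. Perform the walk above in each copy. As soon as a copy has used more than $s/2-4$ queries, ask an optimal deterministic adversary for $g$ for the value of that copy. Then complete the copy to an instance with this value, which is possible by the claim above. The unfinished copies can take both values independently. So the walk ends only after $D(g)$ copies are finished. It has then used at least $D(g)(s/8-1)$ marked edges, and this is at least $d\log K/\log^{O(1)}d$. $\square$

Finally, Lemma 6.3 explains why our algorithm does not branch on the members of $H$ themselves. Let the attributes be $w$ and one more bit $y$, and let the target be $y$. Let $h_j$ read the variables of $A_j$, and read $y$ only if $A_j$ is true. These functions have at most 32 branches and form a $(1/32)$-weak-hypothesis-set for every $G$. Yet against the adversary, an exact multi-way tree whose nodes are labeled with the $h_j$ has depth $\Omega(M)$.
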